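# Optimal convergence rates for convex minimization with least-norm hypogradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of hypodifferential descent (MHD) takes its search direction from the least-norm element of a hypodifferential. Dolgopolik proved that it converges at the rate $\mathcal O(1/n)$ on convex problems with a bounded sublevel set, provided the hypodifferential mapping is continuous, bounded, amenable and a Lipschitzian approximation. We study all methods that see only least-norm hypogradients and function values. In the first part of the paper we show that none of them has a better dimension-free worst-case rate. Every deterministic method making $n$ oracle calls has error at least $c/n$ on some maximum of at most $n+2$ smooth convex functions of $4n+4$ variables, equipped with its standard hypodifferential. The bound extends to randomized methods if infinite maxima and $\mathcal O(n^3)$ variables are allowed. In the second part we drop amenability. The optimal dimension-free rate of deterministic methods then becomes $n^{-1/3}$, and the MHD attains it again.

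## 1 Introduction

Demyanov's codifferentials [5] describe a nonsmooth function near a point by families of affine functions. For a convex function one family, the hypodifferential, suffices. The method of hypodifferential descent (MHD) projects the origin onto this set and moves in the direction given by the projection. Its general convergence theory was developed in [6]. Dolgopolik [7, Theorem 3.5] obtained the rate $\mathcal O(1/n)$ in the convex case under two regularity assumptions. The hypodifferential must approximate the function up to a quadratic error, and it must be *amenable*, that is, consist of affine minorants.

There are good reasons to expect a faster method with the same directions. For a smooth function the MHD is the gradient method, which momentum accelerates. The rate $\mathcal O(1/n^2)$ is known for maxima of smooth convex functions [10, Section 2.3], and an accelerated hypodifferential method is presented in [8]; see also [7, Remark 3.2]. Both methods have the whole hypodifferential at their disposal. Recently Abbasov [1] studied variants of the MHD for strongly convex max-functions that rescale the metric between iterations. This leaves the question of whether one can keep the original direction-finding problem and gain speed from step sizes, momentum or memory.

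The first part of this article gives a negative answer. We allow arbitrary query points, unlimited memory, and free minimization over the span of all earlier queries and directions. The rate $1/n$ remains optimal, even for convex minimax problems with their standard hypodifferential. The objective in our example is itself smooth and strongly convex, with condition number bounded by an absolute constant.

The proof uses Nemirovsky's reduction of general methods to Krylov subspaces [9] and the known fact that a complex spectrum can obstruct acceleration. The latter has been exploited for games [2], linear systems [3] and gradients with relative error [11]. The new step is to realize a hard nonsymmetric vector field as the least-norm hypogradient of a maximum of *convex* functions with uniformly Lipschitz gradients, losing only constant factors.

The second part determines the role of amenability. Without it the MHD converges at the rate $n^{-1/3}$, and no deterministic method with the same information does better in high dimension. Thus amenability is essential to the advantage over the subgradient rate $n^{-1/2}$ established in [7].

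Section 2 contains the oracle model and the upper bounds. The lower bounds with and without amenability are proved in Sections 3 and 4.

## 2 Preliminaries

Let $f\colon\mathbb R^d\to\mathbb R$ be convex. A *hypodifferential mapping* of $f$ assigns to each $x$ a compact convex set $\underline df(x)\subset\mathbb R\times\mathbb R^d$ such that the function
$$\Phi_x(h)=\max_{(a,v)\in\underline df(x)}\big(a+\langle v,h\rangle\big)$$
satisfies $\Phi_x(0)=0$ and $f(x+\alpha h)-f(x)=\Phi_x(\alpha h)+o(\alpha)$ as $\alpha\to+0$. Following [7], the mapping is called *amenable* if $f(x+h)-f(x)\ge\Phi_x(h)$ for all $x,h$. It is a *Lipschitzian approximation* with constant $L$ if
$$|f(x+h)-f(x)-\Phi_x(h)|\le \tfrac L2\|h\|^2\qquad\forall x,h.\tag{1}$$

The basic example is $f=\max_{g\in\mathcal G}g$, where the functions $g$ are convex and have $L$-Lipschitz gradients. If $\mathcal G$ is infinite, we require their values and gradients at the origin to be bounded. The *standard hypodifferential*
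$$\underline df(x)=\operatorname{cl}\operatorname{co}\{(g(x)-f(x),\nabla g(x))\mid g\in\mathcal G\}\tag{2}$$
is Hausdorff continuous and amenable, and it satisfies (1).

The *least-norm hypogradient* $(a(x),v(x))$ is the point of $\underline df(x)$ nearest to the origin. It is the unique $(a,v)\in\underline df(x)$ such that
$$aa'+\langle v,v'\rangle\ge a^2+\|v\|^2\qquad\forall(a',v')\in\underline df(x).\tag{3}$$

**Definition 2.1.** A pair $(f,\underline df)$ is a *normalized problem* if:

- $\underline df$ is Hausdorff continuous and satisfies (1) with $L=1$;
- the set $S_0=\{x\mid f(x)\le f(0)\}$ lies in the closed unit ball;
- $\underline df(x)$ lies in the closed unit ball for all $x\in S_0$.

We write $f^*=\min f$.

**Definition 2.2.** A *deterministic $n$-step method* successively chooses queries $x_0,\dots,x_{n-1}$ and an output $x_n$ in $\mathbb R^d$. The point $x_j$ is an arbitrary function of the pairs $(a(x_i),v(x_i))$, $i<j$, and of the restriction of $f$ to
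$$W_j=\operatorname{span}\{x_i,v(x_i)\mid i<j\}.$$
A *randomized method* is a measurable rule of this kind that also depends on a random seed.

The definition covers the MHD with any line search, as well as momentum, conjugate direction and subspace minimization schemes built on its directions. The simplest version suffices for the upper bounds.

> **Algorithm 1: the MHD with unit step.**
>
> *Step 1.* Set $x_0=0$ and $j=0$.
>
> *Step 2.* Compute $(a(x_j),v(x_j))$.
>
> *Step 3.* Set $x_{j+1}=x_j-v(x_j)$, increase $j$ by one, and return to Step 2.

The second estimate below is a version of [7, Theorem 3.5].

**Proposition 2.3.** *On every normalized problem, Algorithm 1 satisfies $f(x_n)-f^*\le6n^{-1/3}$. If $\underline df$ is amenable, then $f(x_n)-f^*\le10/n$.*

*Proof.* Let $x\in S_0$, $(a,v)=(a(x),v(x))$, $\rho=\|(a,v)\|$ and $\Delta=f(x)-f^*$. By (3), each $(a',v')\in\underline df(x)$ satisfies
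$$a'-\langle v',v\rangle\le a'(1+a)-\rho^2\le-\rho^2.$$
Hence $f(x-v)\le f(x)-\rho^2/2$.

Let $x^*$ be a minimizer, so that $\|x^*-x\|\le2$. Amenability gives $\Delta\le\sqrt5\rho$. Without it, (1) at $h=\theta(x^*-x)$ and convexity give
$$\theta\Delta\le\sqrt5\rho+2\theta^2\qquad\forall\theta\in[0,1].$$
Using a hypogradient of the form $(0,v')$ in (1) shows that $\Delta\le4$. We may therefore take $\theta=\Delta/4$, which yields $\Delta^2\le8\sqrt5\rho$.

Thus $\Delta_{j+1}\le\Delta_j-\gamma\Delta_j^{q+1}$, with $(q,\gamma)=(1,1/10)$ in the amenable case and $(3,1/640)$ in general. As long as the errors are positive, this implies $\Delta_{j+1}^{-q}\ge\Delta_j^{-q}+q\gamma$. Summation completes the proof. ∎

For the lower bounds we use the classical rotation argument [9] in the following form.

**Lemma 2.4.** *Let $K_0\subset\dots\subset K_{2n+1}$ be subspaces of $\mathbb R^d$ with $\dim K_j=j$. Let $f$ be a function on $\mathbb R^d$, and let $a,v$ be maps on $K_{2n}$ with $v(K_j)\subset K_{j+1}$ for $j\le 2n$. For every deterministic $n$-step method there is an orthogonal map $U$ such that, when the objective is $f\circ U$ and the answers are $(a(Ux),U^Tv(Ux))$, one has $Ux_j\in K_{2j+1}$ for all $j\le n$.*

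*Proof.* Suppose that $UW_j\subset K_{2j}$, which is trivial for $j=0$. Every orthogonal $U'$ that agrees with $U$ on $W_j$ produces the same first $j$ answers and the same point $x_j$. Since $\dim UW_j<\dim K_{2j+1}$, we can choose such a $U'$ with $U'x_j\in K_{2j+1}$. If $j<n$, then $U'W_{j+1}\subset K_{2j+2}$, and the induction continues with $U'$. ∎

## 3 Amenable hypodifferentials and convex minimax problems

We first choose a linear equation $B(x-p)=0$ that is hard for Krylov methods. Then we construct a minimax problem with minimizer $p$ whose search direction at $x$ is a combination of $x$ and $B(x-p)$, unless $x$ is close to $p$. The letter $C$ denotes absolute constants, which may change from line to line.

### 3.1 A hard linear equation

The eigenvalues of $B$ will lie in
$$\Omega=\{\mu\in\mathbb C\mid |\mu|^{3/2}\le\operatorname{Re}\mu\}.$$
This set is convex, contains $1$, and lies in the closed unit disc. The next lemma combines the Bernstein–Walsh argument with the usual duality for best uniform approximation.

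**Lemma 3.1.** *There is an absolute constant $c_0>0$ with the following property. For each $m\ge1$ there are $\mu_1,\dots,\mu_{m+1}\in\Omega$ with $\operatorname{Re}\mu_k\ge c_0/m$, and weights $\pi_k\ge0$ with sum one, such that*
$$\sum_k\pi_k|q(\mu_k)|^2\ge e^{-2}$$
*for every real polynomial $q$ of degree at most $m$ with $q(0)=1$.*

*Proof.* For $0<|\omega|\le1$ put $\psi(\omega)=1-\omega^{-1}-\frac14(1-\omega)^{3/2}$, using the principal branch. On the unit circle write $1-\omega=\varrho e^{i\varphi}$, where $|\varphi|\le\pi/2$ and $\varrho=2\cos\varphi$. Then
$$|\psi|\le2\varrho,\qquad \operatorname{Re}\psi=\varrho^{3/2}\Big(\tfrac12\sqrt\varrho-\tfrac14\cos\tfrac{3\varphi}2\Big).$$
The last factor is at least $1/4$ if $|\varphi|\le\pi/3$. It is also positive for the remaining $\varphi$, where the cosine is negative. By compactness, $|\psi|^{3/2}\le C\operatorname{Re}\psi$ on the circle.

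Let $\omega_0=m/(m+1)$ and $\gamma=-\psi(\omega_0)\in[1/m,2]$. Then $|\psi+\gamma|^{3/2}\le C\operatorname{Re}(\psi+\gamma)$ on the circle. So for a small absolute $c_0$, the function $\psi_1=c_0(\psi+\gamma)$ maps the circle onto an infinite compact set $\Gamma\subset\Omega\cap\{\operatorname{Re}\mu\ge c_0/m\}$.

The function $\omega^mq(\psi_1(\omega))$ is holomorphic in the disc and continuous on its closure. Its value at $\omega_0$ is $\omega_0^m\ge e^{-1}$. By the maximum principle, $\max_\Gamma|q|\ge e^{-1}$.

The polynomials in question form an affine space of dimension $m$. Let $q_0$ minimize the coercive function $\max_\Gamma|q|^2$ on this space. By the optimality condition and Carathéodory's theorem, zero is a convex combination of the gradients at $q_0$ of $m+1$ active functions $q\mapsto|q(\mu_k)|^2$. Let $\pi_k$ be the weights. Then $q_0$ also minimizes $\sum_k\pi_k|q(\mu_k)|^2$, and the minimum equals $\max_\Gamma|q_0|^2$. ∎

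### 3.2 Prescribing the least-norm hypogradient

Let $d$ be even, and identify $\mathbb R^d$ with $\mathbb C^{d/2}$, so that $\langle x,y\rangle=\operatorname{Re}\sum_kx_k\overline{y_k}$. Spans are real unless stated otherwise. Let $B=\operatorname{diag}(\mu_k)$, where $\mu_k\in\Omega$ and $\operatorname{Re}\mu_k\ge\eta>0$.

Fix $\tau=1/200$ and a sufficiently small absolute constant $\sigma>0$. The constants $C$ below do not depend on $\sigma$. Choose $p$ with
$$\|p\|^2=\sigma^4\eta,$$
and put $f_0(x)=\frac12\|x-p\|^2$. A point $x$ is *admissible* if $\|x-p\|\ge\|p\|/4$.

We shall pass gradually from the field $\sigma B(x-p)$ near $p$ to the field $\sigma x$, which reveals no new direction. For $s\in(0,\sigma]$ define
$$\lambda_k(s)=(\sigma-s)\mu_k+s,\qquad\alpha_k(s)=\operatorname{Re}\lambda_k(s),$$
$$\Lambda_s=\operatorname{diag}(\lambda_k(s)),\qquad p_s=p-s\Lambda_s^{-1}p,$$
and
$$V_s(x)=(\sigma-s)B(x-p)+sx=\Lambda_s(x-p_s),$$
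$$Q_s(x)=\langle V_s(x),x-p_s\rangle=\sum_k\alpha_k(s)|(x-p_s)_k|^2.$$
The number $\lambda_k(s)/\sigma$ is a convex combination of $\mu_k$ and $1$, so it lies in $\Omega$. Hence
$$\max\{s,\sigma\eta\}\le\alpha_k(s)\le|\lambda_k(s)|\le\sigma,\qquad|\lambda_k(s)|^{3/2}\le\sqrt\sigma\,\alpha_k(s).\tag{4}$$
In particular,
$$s\|x-p_s\|^2\le Q_s(x),\qquad\|V_s(x)\|^2\le\sigma Q_s(x).\tag{5}$$
The function $\alpha_k(s)$ is nondecreasing, $\alpha_k(s)/s$ is nonincreasing, and $|\lambda_k(r)-\lambda_k(s)|\le2|r-s|$. Both $\|p_s\|$ and $\|p_s-p\|$ are at most $\|p\|$. Finally,
$$V_s(x)-V_r(x)=(s-r)\big(x-B(x-p)\big),\qquad\|V_s(p_r)\|\le2\|p\|\,|r-s|.\tag{6}$$

Call an admissible point *inner* if $\|x\|^2<\sigma$, *intermediate* if $\sigma\le\|x\|^2<6\sigma/5$, and *outer* otherwise.

Put $s_0=\sigma^3\eta$. By (4), $\|p_{s_0}-p\|\le\sigma^2\|p\|$. Thus an inner point satisfies
$$Q_{s_0}(x)\ge\sigma\eta\|p\|^2/64\ge s_0^2,\qquad Q_\sigma(x)=\sigma\|x\|^2<\sigma^2.$$
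Let $s(x)$ be the least root of $Q_s(x)=s^2$ in $[s_0,\sigma)$. For an intermediate point put $s(x)=\sigma$. In both cases, with $s=s(x)$,
$$s^2\le Q_s(x)\le2s^2,\qquad\|p\|^2\le\sigma s.\tag{7}$$

Our aim is to obtain $v(x)=V_{s(x)}(x)$. To this end each inner point $z$ receives its own convex function, with gradient $V_{s(z)}(z)$ at $z$. At any other point this function must not affect the least-norm hypogradient. This will be ensured either by its low value or by the gradient of a penalty term.

For an inner point $z$, write
$$r=s(z),\quad u=V_r(z),\quad\zeta=z-p_r,\quad w=x-p_r,\quad\delta_k=|\lambda_k(r)|^{1/2}\le\sqrt\sigma.$$
With $F^+=\max\{F,0\}$, define
$$F_k=|w_k|+\delta_k|w_k-\zeta_k|-|\zeta_k|,\qquad P(x)=\tfrac12\sum_k(F_k^+)^2,$$
$$g_z(x)=-\tau r+\langle u,x-z\rangle+\tfrac18P(x).$$
The triangle inequality gives
$$F_k\le(1+\delta_k)|w_k|-(1-\delta_k)|\zeta_k|,\qquad F_k\le(1+\delta_k)|w_k-\zeta_k|.\tag{8}$$

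**Lemma 3.2.** *The function $g_z$ is convex and has a $1$-Lipschitz gradient. Moreover, $g_z(z)=-\tau r$, $\nabla g_z(z)=u$, $g_z<f_0$ everywhere, and $g_z(x)>-\sigma$ for $\|x\|^2<\sigma$.*

*Proof.* Convexity and the two equalities are immediate. Where $F_k>0$, (8) shows that $w_k\notin\{0,\zeta_k\}$, and
$$(\nabla P)_k=F_k\Big(\frac{w_k}{|w_k|}+\delta_k\frac{w_k-\zeta_k}{|w_k-\zeta_k|}\Big).\tag{9}$$
On this set the Hessian of $F_k^2/2$ has norm at most
$$(1+\delta_k)^2+F_k\Big(\frac1{|w_k|}+\frac{\delta_k}{|w_k-\zeta_k|}\Big)\le2(1+\delta_k)^2\le8.$$
The component $(\nabla P)_k$ is continuous and vanishes where $F_k\le0$. Hence $\nabla P$ is $8$-Lipschitz.

Since $P\le\|w\|^2$ and $\langle u,\zeta\rangle=r^2$, (5) and (7) give
$$g_z(x)\le-\tau r+2\|u\|^2+\tfrac14\|w\|^2\le-\tau r+2\sigma r^2+\tfrac12\sigma r+f_0(x)<f_0(x).$$
For $\|x\|^2<\sigma$ one has $g_z(x)\ge-\tau\sigma-2\sigma^2>-\sigma$. ∎

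Given $x$, a vector $v$ and numbers $t>0$ and $\ell$, put
$$D(g)=t\big(\ell-g(x)\big)+\langle v,\nabla g(x)-v\rangle.$$
If $t=f(x)-\ell$, then $D(g)\ge0$ is exactly inequality (3) for $(a,v)=(-t,v)$ and $(a',v')=(g(x)-f(x),\nabla g(x))$. The next lemma is the main step of the construction.

**Lemma 3.3.** *Let $x$ be inner or intermediate, $s=s(x)$ and $v=V_s(x)$. If $\ell\ge-\tau s$ and $\tau s\le t\le s$, then $D(g_z)\ge0$ for every inner point $z$.*

*Proof.* We have
$$D(g_z)\ge\tau t(r-s)+\tfrac18\big(\langle v,\nabla P\rangle-tP\big)+R,\tag{10}$$
where $R=\langle v,u-v\rangle-t\langle u,x-z\rangle$. Put $\bar s=\max\{r,s\}$ and $\nu_k=\alpha_k(\bar s)/\bar s$, so that $s\nu_k\le\alpha_k(s)$. We estimate all terms by
$$X=\sum_k\alpha_k(s)|w_k|F_k^+,\qquad Y=s|r-s|,$$
$$Z=s\sum_k\nu_k\delta_k(|w_k|+|\zeta_k|)\,|w_k-\zeta_k|.$$
Let $y=x-p_s$. By (5) and (7),
$$\|y\|\le\sqrt{2s},\quad\|w\|\le2\sqrt s,\quad\|v\|\le\sqrt{2\sigma}\,s,\quad\|u\|\le\sqrt\sigma\,r.$$

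*Part 1: relations between $X$, $Y$ and $Z$.* If $s\le r$, then
$$\sum_k\nu_k|\zeta_k|^2=r,\qquad\sum_k\nu_k|y_k|^2\ge s^2/r\ge2s-r.$$
If $s>r$, the first sum is at most $r$ and the second is at least $s$. Since $w=y+p_s-p_r$, (6) and (7) give
$$\sum_k\nu_k(|y_k|^2-|w_k|^2)\le\frac2{\bar s}\|y\|\,\|\Lambda_{\bar s}(p_s-p_r)\|\le6\sqrt\sigma\,|r-s|.$$
Therefore $S=s\sum_k\nu_k(|\zeta_k|^2-|w_k|^2)$ is at most $3Y$ if $s\le r$, and at most $-Y/2$ if $s>r$.

By (8), $F_k>0$ implies $|\zeta_k|\le2|w_k|$. Hence
$$Z-S=s\sum_k\nu_k(|w_k|+|\zeta_k|)F_k\le3X.$$
We conclude that
$$Z\le3X+3Y\ \text{ if }s\le r,\qquad Z+\tfrac12Y\le3X\ \text{ if }s>r.\tag{11}$$

*Part 2: the penalty.* Write $v=\Lambda_sw+V_s(p_r)$. From (6) and (9),
$$\langle v,\nabla P\rangle\ge\sum_k\big(\alpha_k(s)-\delta_k|\lambda_k(s)|\big)|w_k|F_k^+-2\|p\|\,|r-s|\,\|\nabla P\|.$$
By (4),
$$\delta_k|\lambda_k(s)|\le\big(|\lambda_k(s)|+2|r-s|\big)^{3/2}\le C\sqrt\sigma\big(\alpha_k(s)+|r-s|\big).$$
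By (8), $\sum_k|w_k|F_k^+\le Cs$ and $\|\nabla P\|\le C\sqrt s$. Also $tP\le\frac12(1+\sqrt\sigma)X$, because $t\le s\le\alpha_k(s)$. Together these estimates yield
$$\langle v,\nabla P\rangle-tP\ge\tfrac12X-C\sqrt\sigma(X+Y).\tag{12}$$

*Part 3: the remainder.* We claim that
$$|R|\le C\sqrt\sigma(Y+Z).\tag{13}$$
If $\bar s>2\min\{r,s\}$, then $\bar s\le2|r-s|$. As $\|x-z\|\le3\sqrt\sigma$, in this case $|R|\le C\sigma s\bar s\le C\sigma Y$.

Suppose now that $\bar s\le2\min\{r,s\}$. Put $\xi=v-\Lambda_rw$. By (6), $\|\xi\|\le3\sqrt\sigma|r-s|$. Since $u=\Lambda_r\zeta$,
$$R=\langle\Lambda_rw,\Lambda_r(\zeta-w)\rangle-t\langle\Lambda_r\zeta,w-\zeta\rangle+\langle\xi,u-2v+\xi\rangle.$$
The last term has modulus at most $C\sigma Y$. As $t\le2r\le2|\lambda_k(r)|$, the first two have total modulus at most
$$2\sum_k|\lambda_k(r)|^2(|w_k|+|\zeta_k|)\,|w_k-\zeta_k|.$$
By (4), $|\lambda_k(r)|^2\le\sqrt\sigma\,\delta_k\alpha_k(r)\le2\sqrt\sigma\,s\nu_k\delta_k$. So the last display is at most $4\sqrt\sigma Z$, which proves (13).

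*Part 4: conclusion.* By (10), (12) and (13),
$$D(g_z)\ge\tau t(r-s)+\tfrac1{16}X-C\sqrt\sigma(X+Y+Z).$$
If $s\le r$, then (11) gives
$$D(g_z)\ge(\tau^2-C\sqrt\sigma)Y+(\tfrac1{16}-C\sqrt\sigma)X.$$
If $s>r$, it gives $Y\le6X$ and $Z\le3X$, whence
$$D(g_z)\ge(\tfrac1{16}-6\tau-C\sqrt\sigma)X.$$
Both bounds are nonnegative for small $\sigma$. ∎

It remains to assemble the family and to make distant queries uninformative.

**Proposition 3.4.** *There is a family $\mathcal G$ of convex functions with $C$-Lipschitz gradients such that $f=\max_{g\in\mathcal G}g$ and its standard hypodifferential have the following properties.*

1. *The function $f$ belongs to $\mathcal G$ and is $1$-strongly convex. One has $f\ge f_0$, with equality for $\|x\|^2<\sigma$. The mapping (2) is bounded by $1$ on $S_0$.*
2. *For every admissible $x$, $v(x)\in\operatorname{span}\{x,B(x-p)\}$.*
3. *For any $n$ admissible points, some subfamily of at most $n+2$ functions contains $f$ and gives the same least-norm hypogradients at these points.*

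*Proof.* Put
$$h(x)=\tfrac\sigma2(\|x\|^2-\sigma)-\tau\sigma,\qquad H(x)=9\|x\|^2-10\sigma.$$
For $g=f_0$ and for each $g=g_z$, define the smoothed maximum
$$\widehat g=\max_{0\le\theta\le1}\Big((1-\theta)g+\theta H-\frac{\sigma\theta^2}{20}\Big).$$
This function is convex. The maximizer $\theta(x)$ is the projection of $10(H(x)-g(x))/\sigma$ onto $[0,1]$, and $\nabla\widehat g=(1-\theta)\nabla g+\theta\nabla H$.

For $\|x\|^2<\sigma$ one has $H<-\sigma<g$, so $\widehat g=g$. For $\|x\|^2\ge6\sigma/5$ one has $g\le f_0\le0.55\|x\|^2$. There $H-g>\sigma/10$, so $\widehat g=H-\sigma/20$.

On the ball $\|x\|^2\le6\sigma/5$ one has $\|\nabla H-\nabla g\|\le C\sqrt\sigma$, so $\theta$ is $(C/\sqrt\sigma)$-Lipschitz there. It follows that $\nabla\widehat g$ is $C$-Lipschitz on this ball, and hence everywhere.

Let $\mathcal G$ consist of $\widehat f_0$, $h$ and all $\widehat g_z$. Since $g_z\le f_0$ and $h\le f_0$, its maximum is $f=\widehat f_0$. This is a maximum over $\theta$ of $1$-strongly convex functions. The set $S_0$ is the ball with centre $p$ and radius $\|p\|$. On it all members of $\mathcal G$ have values in $[-\sigma,\sigma]$ and gradients of norm at most $C\sqrt\sigma$. This proves statement 1.

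At an outer point, (2) is the segment with endpoints $(0,18x)$ and $(h(x)-f(x),\sigma x)$. So $v(x)$ is a multiple of $x$, and only $f$ and $h$ are needed to compute the least-norm hypogradient.

Let $x$ be inner or intermediate, and put $s=s(x)$, $v=V_s(x)$. Take $\ell=-\tau s$ in the first case and $\ell=h(x)$ in the second, and set $t=f(x)-\ell$. The pair $(-t,v)$ belongs to (2): it comes from $\widehat g_x$ in the first case and from $h$ in the second. We show that it has the least norm by checking $D\ge0$ on $\mathcal G$.

At an inner point, $0\le f(x)\le\frac12(1+\sqrt\sigma)^2s$. At an intermediate point, $\sigma/4\le f(x)\le0.8\sigma$ and $-\tau\sigma\le\ell\le0$. In both cases,
$$\ell\ge-\tau s,\qquad\tau s\le t\le0.9s.$$
Thus $D(g_z)\ge0$ for all $z$ by Lemma 3.3.

Estimating coordinatewise gives $|\langle v,p_s-p\rangle|\le s\|x-p_s\|\,\|p\|\le\sqrt{2\sigma}\,s^2$. Since $f_0(x)-\ell\le t$,
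$$D(f_0)\ge-t^2+Q_s(x)-\sqrt{2\sigma}\,s^2-2\sigma s^2\ge0.$$

If $x$ is inner, then $D(\widehat g)=D(g)\ge0$. Moreover, $\ell-h(x)\ge\tau(\sigma-s)$, and $\|\sigma x-v\|\le3\sqrt\sigma(\sigma-s)$ by (6). Therefore
$$D(h)\ge(\tau^2-3\sigma)s(\sigma-s)\ge0.$$

If $x$ is intermediate, then $D(h)=0$ and $D(H)\ge-\sigma^2+17\sigma^2>0$. Consequently,
$$D(\widehat g)\ge(1-\theta)D(g)+\theta D(H)\ge0.$$

Hence $(a(x),v(x))=(-t,V_s(x))$, which proves statement 2. For statement 3, keep $f$, $h$, and the function $\widehat g_x$ for each given point $x$ that is inner. ∎

### 3.3 Lower bounds

**Theorem 3.5.** *There is an absolute constant $c>0$ with the following property. Let $n\ge1$ and $d=4n+4$. For every deterministic $n$-step method there is a maximum $f$ of at most $n+2$ convex functions on $\mathbb R^d$ with $1$-Lipschitz gradients such that $f$ with its standard hypodifferential is a normalized problem and*
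$$f(x_n)-f^*\ge\frac{f(0)-f^*}{16}\ge\frac cn.\tag{14}$$
*Moreover, $f$ is $c$-strongly convex and has a $1$-Lipschitz gradient.*

*Proof.* Apply Lemma 3.1 with $m=2n+1$, and put $\eta=c_0/m$. In $\mathbb C^{m+1}$ let $B=\operatorname{diag}(\mu_k)$, and let $p$ have coordinates $\sigma^2\sqrt{\eta\pi_k}$. Take the family from Proposition 3.4 and divide it by an absolute constant $C_1\ge1$, so that all gradients become $1$-Lipschitz. The resulting problem is normalized, and
$$f^*=0,\qquad f(0)=\frac{\sigma^4\eta}{2C_1},\qquad f(x)\ge\frac{\|x-p\|^2}{2C_1}.$$
So (14) holds whenever the output is admissible.

Let $K_j=\operatorname{span}\{Bp,\dots,B^jp\}$ and $K_0=\{0\}$. If $x\in K_m$, then $p-x=q(B)p$ for a real polynomial $q$ with $\deg q\le m$ and $q(0)=1$. By Lemma 3.1, $\|x-p\|\ge\|p\|/e$. Hence all points of $K_m$ are admissible, and $v(K_j)\subset K_{j+1}$ for $j<m$.

Furthermore, $\dim K_j=j$ for $j\le m$. Otherwise some $K_j$ with $1\le j<m$ would be invariant under the invertible map $B$. It would then contain $p$, which is not admissible.

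Lemma 2.4 now gives an orthogonal $U$ such that, on the rotated problem, all points $Ux_j$ are admissible. By statement 3 of Proposition 3.4, the family can be reduced to at most $n+2$ functions without changing $f$ or the run of the method. ∎

For randomized methods we use the block Krylov simulation idea of [4]; see [3] for a version with complex eigenvalues.

**Theorem 3.6.** *Let $n\ge1$ and $d=64(n+1)^3$. For every randomized $n$-step method there is a problem on $\mathbb R^d$ as in Theorem 3.5, but with a possibly infinite family of functions, on which (14) holds with probability at least $3/4$.*

*Proof.* Keep $m$, $\eta$, $\mu_k$ and $\pi_k$ as above. Let $M=16(n+1)^2$, and write the space as a sum of $m+1$ blocks $\mathbb C^M$. On block $k$, let $B$ be multiplication by $\mu_k$ and let $p$ equal $\sigma^2\sqrt{\eta\pi_k}\,e_1$. Define $K_j$ as before. Take the full family from Proposition 3.4, divided by $C_1$, and compose it with a uniformly distributed orthogonal map $U$. Fix the seed of the method, and denote the returned directions by $v_i$.

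Given the history $(x_i,Ux_i,v_i,Uv_i)_{i<j}$, the map $U$ is uniform among the orthogonal maps with the revealed restriction to $W_j$. This follows by induction. The history determines $x_j$, and $Ux_j$ determines $Uv_j$, so each new observation is the value of $U$ or $U^T$ at a vector that is already determined.

Consequently, the component of $Ux_j$ orthogonal to $UW_j$ is either zero or has a conditionally uniform direction. On an enlarged probability space, this direction is the normalized projection of a standard Gaussian vector $\gamma_j$ independent of the past. Thus $\gamma_0,\dots,\gamma_n$ are independent, and
$$Ux_j\in UW_j+\mathbb R\gamma_j.\tag{15}$$

Let $\mathcal Y_k$ be the complex span of the $k$th blocks of these vectors, and let $\mathcal Y=\bigoplus_k\mathcal Y_k$. This subspace is $B$-invariant and contains every $\gamma_j$. The squared norm of the projection of $e_1$ onto $\mathcal Y_k$ has mean $(n+1)/M$. By Markov's inequality, the event
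$$\operatorname{dist}(e_1,\mathcal Y_k)^2\ge\tfrac12\qquad\forall k$$
has probability at least $1-2(n+1)(m+1)/M=3/4$.

On this event Lemma 3.1 gives $\|x-p\|^2\ge\|p\|^2/(2e^2)\ge\|p\|^2/16$ for all $x\in K_m+\mathcal Y$. So these points are admissible. Induction using (15) and Proposition 3.4 shows that $UW_j\subset K_j+\mathcal Y$ and $Ux_j\in K_j+\mathcal Y$ for $j\le n$. Hence (14) holds on this event. Averaging over the seed and applying Fubini's theorem yields a fixed $U$ with the required property. ∎

*Remark 3.1.* In Theorem 3.5 only one of the functions is needed to represent $f$, but the bound (14) does not depend on this redundancy. The queries, the returned directions, the output and the minimizer span a subspace $W$ of dimension at most $2n+2$. Choose orthonormal vectors $u_1,\dots,u_{n+1}\perp W$, and add $10C_1^{-1}(\langle u_i,x\rangle^+)^2$ to the $i$th function other than $f$. Values and gradients on $W$ do not change, so neither the run nor the minimum changes. The $i$th function is now the only active one far along the ray $\mathbb R_+u_i$, and the old $f$ is the only active one at the minimizer. It suffices to have chosen a larger $C_1$ at the outset to keep the problem normalized.

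*Remark 3.2.* These are worst-case bounds over a class. The hard function depends on $n$, and its minimizer has norm of order $n^{-1/2}$. We make no claim about the asymptotic rate on one fixed function, or about the optimal dependence on the radius of a large sublevel set.

## 4 Convex minimization without amenability

Without amenability, a hypodifferential of a smooth function may return a direction along which the slope is only of order $\|\nabla f\|^2$. We construct a function for which such directions can be supplied one at a time. It has $b^2$ blocks of $b$ variables, and its optimality gap is of order $1/b$.

**Lemma 4.1.** *Let $b\ge2$ be an integer and $N=b^3$. There are a convex function $f$ on $\mathbb R^N$ and subspaces $K_0\subset\dots\subset K_N$ with $\dim K_k=k$ such that:*

1. *$\nabla f$ is $2$-Lipschitz, $\|\nabla f\|\le2$, and $S_0$ lies in the closed unit ball;*
2. *$f-f^*\ge1/(20b)$ on $K_k$ for $k\le N/2$;*
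3. *$\|\nabla f(x)\|^2\le48\|P_{k+1}\nabla f(x)\|$ for $x\in K_k$ and $k<N$, where $P_k$ is the orthogonal projector onto $K_k$.*

*Proof.* Split the coordinates into consecutive blocks of length $b$. Let $\Pi$ be the orthogonal projector that averages each block, and put
$$T=I-\Pi+\sqrt b\,\Pi,\qquad\beta=\frac1{2b^2},\qquad K_k=\operatorname{span}\{Te_1,\dots,Te_k\}.$$
Then $\|T\|=\sqrt b$, $\|T^{-1}\|=1$ and $\|Te_k\|^2<2$. Define $\chi$ by $\chi(0)=0$ and $\chi'(\varrho)=\min\{(\varrho-2)^+,1\}$. Set
$$f(x)=\sqrt{1+\|r(x)\|^2}+\chi(\|x\|),\qquad r(x)=T^{-1}x-\beta(e_1+\dots+e_N).$$

The point $y_k=\beta T(e_1+\dots+e_k)$ has norm at most $1/2$ and minimizes both summands on $K_k$. If $x\in S_0$, then $\|r(x)\|\le\beta\sqrt N$, so $\|x-y_N\|\le1/2$. Each summand has a $1$-Lipschitz gradient of norm at most $1$. This proves statement 1.

For $k\le N/2$ one has $\|r(y_k)\|^2\ge1/(8b)$. Since $f^*=1$, statement 2 follows.

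Let $x\in K_k$ and $\pi=\|P_{k+1}\nabla f(x)\|$. The first summand has a nonnegative derivative at $x$ along $x-y_k$. If $\|x\|\ge2$, the cosine of the angle between $x$ and $x-y_k$ is at least $1/2$. Therefore
$$\chi'(\|x\|)\le2\pi.$$
For $\|x\|\ge3$ this gives $\pi\ge1/2$, and statement 3 follows.

Let $\|x\|<3$. Then $\sqrt{1+\|r(x)\|^2}\le4$ and $r(x)_{k+1}=-\beta$. So the derivative of the first summand along $Te_{k+1}$ has modulus at least $\beta/4$. Hence $\beta/4\le\sqrt2(\pi+2\pi)$, and $\beta\le17\pi$.

The vector $r(y_k)$ is nonconstant on at most one block. Consequently,
$$\|\nabla f(y_k)\|^2\le\|T^{-1}r(y_k)\|^2\le\beta^2(b+N/b)\le\beta\le17\pi.$$
Since $\nabla f(y_k)\perp K_k$, cocoercivity of the gradient [10, Theorem 2.1.5] gives
$$\|\nabla f(x)-\nabla f(y_k)\|^2\le2\langle\nabla f(x)-\nabla f(y_k),x-y_k\rangle\le7\pi.$$
Thus $\|\nabla f(x)\|^2\le2(17+7)\pi=48\pi$. ∎

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for every $n\ge1$, the following holds in some dimension $d\le48n$. For every deterministic $n$-step method there is a normalized problem on $\mathbb R^d$, not required to be amenable, with*
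$$f(x_n)-f^*\ge c\,n^{-1/3}.$$
*The function $f$ has a Lipschitz gradient, and every set $\underline df(x)$ is a segment or a point.*

*Proof.* Apply Lemma 4.1 with $b=\lceil(4n+2)^{1/3}\rceil$. Then $4n+2\le N\le48n$. Put $t(x)=\|\nabla f(x)\|^2/96$ and
$$\mathcal B(x)=\{v\mid\langle v,\nabla f(x)\rangle\ge\|v\|^2+t(x)^2\}.$$
This is a nonempty closed ball. Its centre $\nabla f(x)/2$ and its radius $(\|\nabla f(x)\|^2/4-t(x)^2)^{1/2}$ are continuous in $x$.

For $x\in K_{2n}$, let $k$ be the least index with $x\in K_k$, and define
$$a(x)=-t(x),\qquad v(x)=\tfrac12P_{k+1}\nabla f(x).$$
By statement 3 of Lemma 4.1, $v(x)\in\mathcal B(x)$. Apply Lemma 2.4 to $f/48$, $a/48$ and $v/48$. We obtain an orthogonal $U$ with $Ux_n\in K_{2n+1}$, so the error of the method is at least $1/(960b)$.

It remains to find a hypodifferential mapping that produces these answers. Take any continuous map on $\mathbb R^N$ that agrees with $v$ at the finitely many points $Ux_0,\dots,Ux_{n-1}$. Project its value at each $x$ onto $\mathcal B(x)$. The resulting map $\widetilde v$ is continuous and still agrees with $v$ at those points. Set
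$$\underline df(x)=\operatorname{co}\{(0,\nabla f(x)),\,(-t(x),\widetilde v(x))\}.$$
By (3), its least-norm element is $(-t(x),\widetilde v(x))$. The mapping is continuous and bounded by $2$.

Since $\|\widetilde v(x)-\nabla f(x)\|\le\|\nabla f(x)\|$,
$$0\le\Phi_x(h)-\langle\nabla f(x),h\rangle\le\big(\|\nabla f(x)\|\,\|h\|-t(x)\big)^+\le24\|h\|^2.$$
Also $0\le f(x+h)-f(x)-\langle\nabla f(x),h\rangle\le\|h\|^2$. Hence (1) holds with $L=48$, and in particular $\underline df$ is a hypodifferential mapping. Dividing by $48$ and rotating by $U$ gives the required normalized problem. ∎

## 5 Conclusions

On normalized convex problems, the optimal dimension-free error of deterministic methods based on $n$ least-norm hypogradients is of order $1/n$ with amenability and $n^{-1/3}$ without it. The corresponding iteration complexities are $\Theta(\varepsilon^{-1})$ and $\Theta(\varepsilon^{-3})$, and the MHD with unit step attains both.

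The first lower bound already holds for finite convex minimax problems, and it extends to randomized methods when infinite maxima are allowed. Any dimension-free acceleration of the MHD on this class must therefore extract more from the hypodifferential than its least-norm element in the fixed Euclidean metric.
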